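# QUASI INTERIOR STRONG DUALITY UNDER ROBINSON'S CONDITION AND THE GEOMETRY OF THE OBJECTIVE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a separable Banach space ordered by a closed, pointed, convex cone $K$ with nonempty quasi interior. We determine the pairs $(Y,K)$ for which Robinson's constraint qualification provides a continuous linear multiplier, and hence strong duality, at qi-efficient solutions of closed convex set-valued problems. The value at the solution is assumed to be admissible, as singletons and polytopes in Banach lattices are. The decision and constraint spaces are Banach spaces, and either one of them is separable or the former is reflexive. The answer is a complementation property of the dual cone, which is necessary already for linear problems. All cones of the above kind have it in Hilbert space, in $c_0$ and in $\ell^p$, $1<p<\infty$. All of them have it in $L^p[0,1]$ exactly when $1<p\le 2$, and in $L^1$ only those with interior points have it. The natural cone has it in $L^p$ for every $1<p<\infty$, but not in $L^p\cap L^r(0,\infty)$ for $1<p<r<\infty$. For every cone without interior points, compact multipliers are insufficient.

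2020 *Mathematics Subject Classification.* 90C46, 49N15, 90C48, 46B40.

*Key words and phrases.* Set-valued optimization, strong duality, quasi interior, Robinson's condition, weak\* basic sequences.

## 1. Introduction

Let $X$, $Y$ and $Z$ be Banach spaces, let $K\subset Y$ and $C\subset Z$ be closed, pointed, convex cones, and let $F:X\to\mathcal P(Y)$ and $G:X\to\mathcal P(Z)$ have closed convex epigraphs. We study the problem

$$(CP)\qquad \underset{G(x)\cap(-C)\neq\emptyset}{\text{l-Min}_{\rm qi}}\ F(x),$$

in which a set $A$ counts as better than a set $B$ if $B\subseteq A+\operatorname{qi}K$. For a real-valued objective, **Robinson's condition**

$$0\in\operatorname{core}\big(G(\operatorname{dom}F)+C\big)\tag{1.1}$$

gives a Lagrange multiplier at every solution (see S. M. Robinson [18], and J. Zowe and S. Kurcyusz [24]). No interior point of $C$ is needed. We ask whether this remains true when $K$ has no interior point either.

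For cones with interior points, multiplier rules were proved by H. W. Corley [3] for the vector criterion, and by E. Hernández and L. Rodríguez-Marín [11] for the set criterion of D. Kuroiwa [15]. C. Schrage [20] showed that the hypotheses of [11] force the solution to be a solution for the vector criterion as well.

The quasi interior version of the set criterion, and the dual problem used below, are due to A. Grad [7]. The strong duality theorem in [7] assumes $0\in\operatorname{qi}(G(X)+C)$ together with

$$(\bar y,0)\notin\operatorname{qri}\big((F,G)(X)+K\times C\big)\quad\text{for some }\bar y\in F(\bar x).\tag{1.2}$$

Condition (1.2) postulates a supporting hyperplane, from which a multiplier of rank at most one is then built. Efficiency does not provide such a hyperplane. The related identity $A+\operatorname{qi}B=\operatorname{qi}(A+B)$ for convex sets, conjectured by S.-M. Grad and E.-L. Pop [8], was disproved by C. Zălinescu [23]. Further scalarization results and multiplier rules involving the quasi interior are given by C. Gutiérrez [9]. Other authors change the objects involved. A. H. Hamel and A. Löhne [10] work with infima in a complete lattice of sets, and F. García-Castaño and M. A. Melguizo Padial [5], [6] take convex processes as multipliers.

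We keep the solutions and the dual problem of [7], and we drop (1.2). Assume that $Y$ is separable, and that $X$ is separable, $X$ is reflexive, or $Z$ is separable. Our main result, Theorem 5.6, says that Robinson's condition always yields strong duality at qi-efficient solutions with admissible values (Definition 5.3) **if and only if** $K$ has a complementation property, which we call (R). To our knowledge, both implications are new even for single-valued linear problems. The table decides (R) in classical spaces. In it, "cone" means a closed, pointed, convex cone with nonempty quasi interior.

| Objective space | Cones with property (R) |
|---|---|
| separable Hilbert space, $c_0$, $\ell^p$ with $1<p<\infty$ | all cones |
| $L^p[0,1]$, $1<p\le2$ | all cones |
| $L^p[0,1]$, $2<p<\infty$ | the natural cone, but not all cones |
| $W^{m,p}(\mathbb R^d)$, $1<p<\infty$ | the natural cone is one of them |
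| $\ell^1$, $L^1[0,1]$ | exactly the cones with interior points |
| $L^p\cap L^r(0,\infty)$, $1<p<r<\infty$ | the natural cone is not one of them |

The positive results are out of reach of linear scalarization. Whenever $\operatorname{int}K=\emptyset$, some linear problem satisfying (1.1) has a solution with no compact multiplier (Corollary 5.7).

Section 2 collects the tools taken from the literature, and Section 3 introduces property (R). In Section 4 we prove a separation theorem in which the graph of an operator takes the place of a hyperplane. Section 5 contains the duality theorem and its converse. Section 6 establishes the table, and shows by an example in $\ell^2(\mathbb R)$ that the assumption on $X$ and $Z$ cannot be omitted.

## 2. Preliminaries

All spaces are real. For a Banach space $E$ we write $B_E$ for the closed unit ball and $E^*$ for the dual. Products carry the maximum norm, and $\mathcal L(E,E_1)$ is the space of continuous linear operators. The **dual cone** of a closed convex cone $P\subseteq E$ is $P^+:=\{v^*:\langle v^*,v\rangle\ge0\text{ for all }v\in P\}$. The Hahn–Banach theorem gives

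$$\operatorname{dist}(v,P)=\sup_{v^*\in P^+\cap B_{E^*}}\langle -v^*,v\rangle,\qquad \operatorname{dist}(v^*,P^+)=\sup_{v\in P\cap B_E}\langle -v^*,v\rangle.\tag{2.1}$$

The **quasi interior** of a convex set $A\subseteq E$ is $\operatorname{qi}A:=\{a\in A:\operatorname{cl}\operatorname{cone}(A-a)=E\}$. The following assumptions are in force from now on:

$$\begin{cases}Y\neq\{0\}\text{ is a separable Banach space;}\\ K\subset Y\text{ is a closed, pointed, convex cone with }Q:=\operatorname{qi}K\ne\emptyset.\end{cases}\tag{2.2}$$

A point $q\in K$ lies in $Q$ exactly when $\langle y^*,q\rangle>0$ for all $y^*\in K^+\setminus\{0\}$ (see [2] and [7, Section 2]). Hence $Q+K=Q$, $tQ=Q$ for $t>0$, and $Q\cap(-K)=\emptyset$. We call $K$ **solid** if $\operatorname{int}K\neq\emptyset$, in which case $Q=\operatorname{int}K$.

**Lemma 2.1.** *Let $E,E_1$ be Banach spaces, let $L\in\mathcal L(E,E_1)$, and let $\Gamma\subseteq E$ be closed, bounded and convex, with $0\in\Gamma$.*

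(a) *If $L(\Gamma)$ is absorbing, then it is a neighbourhood of $0$.*

(b) *If $L(\Gamma)$ is not a neighbourhood of $0$, then there are $v_n^*\in E_1^*$ of norm one with $\sup_{L(\Gamma)}v_n^*\to0$.*

*Proof.* Robinson's open mapping lemma [18, Lemma 1], applied to the graph of $L|_\Gamma$, gives $\operatorname{int}\operatorname{cl}L(\Gamma)=\operatorname{int}L(\Gamma)$. Thus (a) follows from Baire's theorem. In (b), choose $v_n\to0$ outside $\operatorname{cl}L(\Gamma)$ and separate $v_n$ from this set. □

A **JN-sequence** (Josefson–Nissenzweig sequence) is a sequence of norm-one elements of $Y^*$ that converges weak\* to $0$. It has no norm convergent subsequence.

**Proposition 2.2.** *$K$ is solid if and only if $K^+$ contains no JN-sequence.*

*Proof.* If $q+\rho B_Y\subseteq K$ with $\rho>0$, then $\langle y^*,q\rangle\ge\rho\|y^*\|$ on $K^+$, which excludes JN-sequences. If $K$ is not solid, fix $q\in Q$ and separate $K$ from points outside $K$ that tend to $q$. This gives norm-one $y_n^*\in K^+$ with $\langle y_n^*,q\rangle\to0$. Every weak\* cluster point lies in $K^+$ and vanishes at $q$, so it is $0$. □

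**Theorem 2.3** (W. B. Johnson, H. P. Rosenthal [13]; see also [16, Section 1.b]). *Every JN-sequence has a subsequence $(y_n^*)$ for which there is a bounded sequence $(y_n)$ in $Y$ with $\langle y_n^*,y_m\rangle=\delta_{nm}$ and*

$$\lim_{m\to\infty}\operatorname{dist}\Big(y-\sum_{n\le m}\langle y_n^*,y\rangle y_n,\ N\Big)=0\quad\text{for all }y\in Y,\qquad N:=\bigcap_n\ker y_n^*.\tag{2.3}$$

Such a sequence $(y_n^*)$ is called **weak\* basic**. The usual formulation says that the cosets $y_n+N$ form a Schauder basis of $Y/N$. Its coefficient functionals have norm one, so the cosets are bounded and have bounded representatives.

Every $h$ in the weak\* closed span of $(y_n^*)$ vanishes on $N$. Therefore

$$\langle h,y\rangle=\sum_n\langle h,y_n\rangle\langle y_n^*,y\rangle\quad\text{for all }y\in Y.\tag{2.4}$$

If $h$ lies in the weak\* closed convex cone generated by $(y_n^*)$, then also $\langle h,y_n\rangle\ge0$ for all $n$.

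## 3. A complementation property of the dual cone

**Definition 3.1.** *The cone $K$ has **property (R)** if, for every weak\* closed convex cone $H\subseteq K^+$ that contains a JN-sequence, there are $S\in\mathcal L(Y,Y)$ and a JN-sequence $(u_k^*)$ in $H$ such that*

$$S^*(Y^*)\subseteq H-H\qquad\text{and}\qquad S^*u_k^*=u_k^*\ \text{ for all }k.\tag{3.1}$$

The nearest notions in Banach space theory are the subprojective spaces of R. J. Whitley [22] and the disjointly complemented lattices of J. Flores, F. L. Hernández, E. Spinu, P. Tradacete and V. G. Troitsky [4].

**Remark 3.2.** Solid cones have (R), by Proposition 2.2. The property is invariant under isomorphisms and passes from $K$ to larger cones. If (3.1) holds, then neither $S$ nor $S^2$ is compact, since their adjoints fix a JN-sequence.

We call a sequence $(u_n^*)$ in $Y^*$ **unconditionally complemented** if there is a bounded biorthogonal sequence $(u_n)$ in $Y$ such that $\sum_n\langle u_n^*,y\rangle u_n$ converges unconditionally for every $y\in Y$. Subsequences inherit this property.

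**Proposition 3.3.**

(a) *If every JN-sequence in $K^+$ has an unconditionally complemented subsequence, then $K$ has (R).*

(b) *If $(v_n^*)$ is unconditionally complemented and $\|y_n^*-v_n^*\|\to0$, then $(y_n^*)$ has an unconditionally complemented subsequence.*

*Proof.* (a) Given $H$, take an unconditionally complemented JN-sequence $(u_n^*)$ in $H$ and put $Sy:=\sum_n\langle u_n^*,y\rangle u_n$. This operator is continuous by the Banach–Steinhaus theorem, and $S^*u_n^*=u_n^*$. The series $S^*y^*=\sum_n\langle y^*,u_n\rangle u_n^*$ converges absolutely at each point of $Y$. Splitting it according to the signs of the coefficients shows that $S^*y^*\in H-H$.

(b) Let $(v_n)$ be the associated biorthogonal sequence. Pass to a subsequence with $\sum_n\|y_n^*-v_n^*\|\|v_n\|<1$. Then $Ly:=y+\sum_n\langle y_n^*-v_n^*,y\rangle v_n$ is invertible, and $L^*v_n^*=y_n^*$. The vectors $y_n:=L^{-1}v_n$ are bounded and biorthogonal to $(y_n^*)$. Finally, $\sum_n\langle y_n^*,y\rangle y_n=L^{-1}\sum_n\langle v_n^*,Ly\rangle v_n$ converges unconditionally. □

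## 4. Separation by the graph of an operator

In this section and the next we add the hypothesis

$$\begin{cases}X\text{ and }Z\text{ are Banach spaces;}\\ X\text{ is separable, or }X\text{ is reflexive, or }Z\text{ is separable.}\end{cases}\tag{4.1}$$

The following lemma allows us to treat nonseparable $Z$.

**Lemma 4.1.** *Let $E$ be a separable Banach space, and let $\Gamma\subseteq Z\times E$ be nonempty, closed and convex. There is a countable set $W\subseteq Z^*$ such that $(0,v)\in\Gamma$ whenever $(z,v)\in\Gamma$ and $W$ annihilates $z$.*

*Proof.* For each $v_0$ with $(0,v_0)\notin\Gamma$, choose $w^*,v^*,\alpha$ such that

$$\langle w^*,z\rangle+\langle v^*,v\rangle\ge\alpha>\langle v^*,v_0\rangle\quad\text{for all }(z,v)\in\Gamma.$$

By the Lindelöf property, countably many of the open sets $\{v^*<\alpha\}$ cover all such points $v_0$. Let $W$ consist of the corresponding $w^*$. If $(z,v)\in\Gamma$ and $W$ annihilates $z$, then $v$ lies in none of these open sets. □

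**Theorem 4.2.** *Assume that $K$ has (R) and that (4.1) holds. Let $M\subseteq X\times Z\times Y$ be a closed convex set such that*

(i) *$(0,0,k)\in M$ for all $k\in K$;*

(ii) *the projection of $M$ on $Z$ is absorbing;*

(iii) *$(x,0,-q)\notin M$ for all $x\in X$ and $q\in Q$.*

*Then there is $T\in\mathcal L(Z,Y)$ such that $Tz-y\notin Q$ for all $(x,z,y)\in M$.*

*Proof.* Put $M_1:=M\cap(B_X\times B_Z\times B_Y)$, and let $D$ be the projection of $M_1$ on $Z\times Y$. Every point of $M$ has a positive multiple in $M_1$. It therefore suffices to obtain $Tz-y\notin Q$ for $(z,y)\in D$.

*Step 1: approximate supporting functionals.* By (ii) and Lemma 2.1(a), the projection of $D$ on $Z$ contains a ball $\rho B_Z$ with $\rho>0$. By (iii), $D$ is not a neighbourhood of $0$. Lemma 2.1(b) gives functionals with $\|z_n^*\|+\|y_n^*\|=1$ and positive numbers $\varepsilon_n\to0$ such that

$$\langle z_n^*,z\rangle-\langle y_n^*,y\rangle\le\varepsilon_n\quad\text{for all }(z,y)\in D.\tag{4.2}$$

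It follows that $\rho\|z_n^*\|\le\|y_n^*\|+\varepsilon_n$, so $\liminf\|y_n^*\|>0$. Since $\{0\}\times(K\cap B_Y)\subseteq D$, formula (2.1) gives $\operatorname{dist}(y_n^*,K^+)\le\varepsilon_n$.

We move $y_n^*$ into $K^+$, discard finitely many terms and rescale. After this, (4.2) holds with $y_n^*\in K^+$, $\|y_n^*\|=1$, a bounded sequence $(z_n^*)$, and new positive numbers $\varepsilon_n\to0$.

*Step 2: the case of an exact supporting functional.* Suppose that $(y_n^*)$ is not weak\* null. Then $(z_n^*,y_n^*)$ has a weak\* cluster point $(z^*,y^*)$ with $y^*\in K^+\setminus\{0\}$. Choose $y_0$ with $\langle y^*,y_0\rangle=1$ and put $Tz:=\langle z^*,z\rangle y_0$. By (4.2), $\langle y^*,Tz-y\rangle\le0$ on $D$, and so $Tz-y\notin Q$.

From now on $(y_n^*)$ is a JN-sequence. Passing to a subsequence, we assume that $\sum_n\varepsilon_n<\infty$ and that $(y_n^*)$ is weak\* basic, with $(y_n)$ and $N$ as in Theorem 2.3. Put $e:=\sum_n\varepsilon_ny_n$, so that $\langle y_n^*,e\rangle=\varepsilon_n$.

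*Step 3: assembling the functionals $z_n^*$ into an operator.* Let $H$ be the weak\* closed convex cone generated by $(y_n^*)$, and take $S$ and $(u_k^*)$ from (R). Consider the seminorm

$$\nu(y):=\sup\{|\langle h,y\rangle|:h\in H\cap B_{Y^*}\}\le\operatorname{dist}(y,N).$$

Since $S^*(Y^*)\subseteq H-H$, the set $S(\{\nu\le1\})$ is weakly bounded, and hence bounded. Thus $\|Sy\|\le c\,\nu(y)$ for some constant $c$.

Let $z\in\rho B_Z$. Choose $y,y'$ with $(z,y),(-z,y')\in D$, and put $a:=y+e$ and $a':=y'+e$. By (4.2),

$$-\langle y_n^*,a'\rangle\le\langle z_n^*,z\rangle\le\langle y_n^*,a\rangle\quad\text{for all }n.$$

Multiply by $\langle h,y_n\rangle\ge0$, where $h\in H\cap B_{Y^*}$, and sum over $l\le n\le m$. This yields

$$\nu\Big(\sum_{n=l}^m\langle z_n^*,z\rangle y_n\Big)\le\max\Big\{\nu\Big(\sum_{n=l}^m\langle y_n^*,a\rangle y_n\Big),\ \nu\Big(\sum_{n=l}^m\langle y_n^*,a'\rangle y_n\Big)\Big\}.$$

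By (2.3), the right-hand side tends to $0$ as $l,m\to\infty$. Consequently

$$T_0z:=\sum_n\langle z_n^*,z\rangle Sy_n$$

converges for every $z\in Z$, and $T_0\in\mathcal L(Z,Y)$ by the Banach–Steinhaus theorem. For $(z,y)\in D$, the relations (3.1), (2.4) and (4.2) give

$$\langle u_k^*,T_0z-y\rangle=\sum_n\langle u_k^*,y_n\rangle\big(\langle z_n^*,z\rangle-\langle y_n^*,y\rangle\big)\le\langle u_k^*,e\rangle .$$

The last term does not depend on $(z,y)$ and tends to $0$. By Theorem 2.3, we may pass to a subsequence of $(u_k^*)$ that has a bounded biorthogonal sequence $(u_k)$ and satisfies

$$\langle u_k^*,T_0z-y\rangle\le4^{-k}\quad\text{for all }(z,y)\in D\text{ and all }k.\tag{4.3}$$

*Step 4: a countable family of constraint functionals.* We claim that there is a nonempty countable set $W\subseteq B_{Z^*}$ such that

$$(z,y)\in D\text{ and }W\text{ annihilates }z\quad\Longrightarrow\quad(0,y)\in D\text{ and }T_0z=0.\tag{4.4}$$

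If $Z$ is separable, take a countable set that separates its points. If $X$ is separable, apply Lemma 4.1 to $M_1$, with $E=X\times Y$. If $X$ is reflexive, then $D$ is closed, because $B_X$ is weakly compact and $M_1$ is weakly closed. In that case apply Lemma 4.1 to $D$, with $E=Y$. Finally, add the functionals $T_0^*y^*$, with $y^*$ in a countable set that separates the points of $Y$, and scale all functionals into $B_{Z^*}$.

*Step 5: removing the error in (4.3).* Let $(w_k^*)$ list every element of $W\cup(-W)$ infinitely often, and define

$$Tz:=T_0z-\sum_k2^{-k}\langle w_k^*,z\rangle u_k .$$

Let $(z,y)\in D$. If $W$ annihilates $z$, then $Tz=0$ and $(0,y)\in D$ by (4.4). Hence $Tz-y=-y\notin Q$ by (iii).

Otherwise there is $\alpha>0$ with $\langle w_k^*,z\rangle=\alpha$ for infinitely many $k$. For a large such $k$, (4.3) gives

$$\langle u_k^*,Tz-y\rangle\le4^{-k}-2^{-k}\alpha<0 .$$

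As $u_k^*\in K^+$, we obtain $Tz-y\notin K$. □

## 5. Strong duality in set-valued optimization

### 5.1. General Perturbation Functions.

We recall the notions of A. Grad [7]. For nonempty $A,B\subseteq Y$, write $A\trianglelefteq B$ if $B\subseteq A+Q$. Given a family $\mathcal S$ of nonempty sets, $\text{l-Min}_{\rm qi}\,\mathcal S$ consists of those $A\in\mathcal S$ for which $B\in\mathcal S$ and $B\trianglelefteq A$ imply $A\trianglelefteq B$. Reversing the relation defines $\text{l-Max}_{\rm qi}\,\mathcal S$.

Let $\Phi:X\times Z\to\mathcal P(Y)$ and $F:=\Phi(\cdot,0)$. A point $\bar x\in\operatorname{dom}F$ is **qi-efficient** if $F(\bar x)\in\text{l-Min}_{\rm qi}\{F(x):x\in\operatorname{dom}F\}$. The dual problem is

$$(D)\qquad\underset{T\in\mathcal L(Z,Y)}{\text{l-Max}_{\rm qi}}\big[-\Phi^*_{\operatorname{qi}K}(0,T)\big],$$

where

$$-\Phi^*_{\operatorname{qi}K}(0,T)=\text{l-Min}_{\rm qi}\{\Phi(x,z)-Tz:(x,z)\in\operatorname{dom}\Phi\}.$$

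**Definition 5.1.** *An operator $T\in\mathcal L(Z,Y)$ is a **multiplier** at $\bar x\in\operatorname{dom}F$ if $F(\bar x)\in-\Phi^*_{\operatorname{qi}K}(0,T)$.*

If a multiplier $T$ exists, then $\bar x$ is qi-efficient, as one sees by taking $z=0$. By [7, Theorem 5.5] and its proof, $T$ then solves $(D)$ with optimal value $F(\bar x)$. Conversely, if $F(\bar x)$ is a value of $(D)$, then a multiplier exists by definition. The existence of a multiplier is thus the same as **strong duality** at $\bar x$.

We impose closed convexity and Robinson's condition:

$$\begin{cases}\operatorname{epi}\Phi:=\{(x,z,y):y\in\Phi(x,z)+K\}\text{ is closed and convex;}\\ 0\in\operatorname{core}\{z\in Z:\Phi(x,z)\ne\emptyset\text{ for some }x\in X\}.\end{cases}\tag{5.1}$$

A set $A$ is **bounded below** if $A\subseteq b+K$ for some $b\in Y$.

**Theorem 5.2.** *Assume that $K$ has (R) and that (4.1) and (5.1) hold. Let $\bar x\in\operatorname{dom}F$, and let $A\subseteq F(\bar x)$ be nonempty and bounded below. Then the following are equivalent:*

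(a) *There are no $x\in X$ and $q\in Q$ with $A-q\subseteq F(x)+K$.*

(b) *For some $T\in\mathcal L(Z,Y)$, there are no $(x,z)\in X\times Z$ and $q\in Q$ with $A-q\subseteq\Phi(x,z)-Tz+K$.*

*Proof.* Taking $z=0$ shows that (b) implies (a). For the converse we use the Minkowski difference

$$M:=\{(x,z,y):A+y\subseteq\Phi(\bar x+x,z)+K\}=\bigcap_{a\in A}\big(\operatorname{epi}\Phi-(\bar x,0,a)\big).$$

This set is closed and convex, and it satisfies (i) of Theorem 4.2. Statement (a) is (iii). If $A\subseteq b+K$ and $v\in\Phi(x,z)$, then $(x-\bar x,z,v-b)\in M$, so (ii) follows from (5.1).

Let $T$ be given by Theorem 4.2. An inclusion as in (b) would mean $(x-\bar x,z,Tz-q)\in M$, which that theorem excludes. □

The choice $A=\{\bar y\}$ gives the multiplier rule for the vector criterion, with no restriction on the values of $F$. Under the hypotheses of the theorem, if $\bar y\in F(\bar x)$ and $F(X)\cap(\bar y-Q)=\emptyset$, then for some $T$ none of the sets $\Phi(x,z)-Tz$ meets $\bar y-Q$.

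In the relation $\trianglelefteq$, the element of $Q$ may vary from point to point. We therefore single out the following sets.

**Definition 5.3.** *A nonempty set $A\subseteq Y$ is **admissible** if it is bounded below and, for every convex set $B=B+K$ with $A\subseteq B+Q$, there is $q\in Q$ with $A-q\subseteq B$.*

**Proposition 5.4.** *The following nonempty sets are admissible:*

(a) *sets with a least element, in particular singletons and order intervals;*

(b) *finite sets and their convex hulls, if $Y$ is a Banach lattice with positive cone $K$;*

(c) *compact sets, if $K$ is solid.*

*Proof.* All these sets are bounded below. Let $A\subseteq B+Q$. In (a), write the least element as $b+q$ with $b\in B$ and $q\in Q$. Then $A-q\subseteq b+K\subseteq B$.

In (b), write the finitely many points as $b_i+q_i$ and put $q:=\inf_iq_i$. Then $A-q\subseteq B$, and it remains to see that $Q$ is closed under finite infima. For $q_1,q_2\in Q$ we have $q_1\wedge nq_2\to q_1$ by [19, Theorem II.6.3], and $q_1\wedge nq_2\le n(q_1\wedge q_2)$. So an element of $K^+$ that vanishes at $q_1\wedge q_2$ also vanishes at $q_1$, and is zero.

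In (c), fix $q_0\in Q$. The increasing open sets $B+Q+q_0/n$ cover $A$, so one of them contains $A$. □

**Theorem 5.5** (strong duality). *Assume that $K$ has (R) and that (4.1) and (5.1) hold. Let $F(\bar x)$ be admissible. Then $\bar x$ is qi-efficient if and only if there is a multiplier at $\bar x$.*

*Proof.* Let $\bar x$ be qi-efficient and put $A:=F(\bar x)\subseteq b+K$. Suppose that $A-q\subseteq F(x)+K$ for some $x\in X$ and $q\in Q$. Then $F(x)\trianglelefteq A$, so efficiency gives $F(x)\subseteq A+Q$. Hence $A-q\subseteq A+K$, and by induction $A-nq\subseteq b+K$ for all $n$. Applying a nonzero element of $K^+$ gives a contradiction.

Thus Theorem 5.2 provides an operator $T$. Each set $B=\Phi(x,z)-Tz+K$ is convex. By admissibility and Theorem 5.2(b), the relation $\Phi(x,z)-Tz\trianglelefteq A$ never holds. Therefore $T$ is a multiplier. The converse was noted after Definition 5.1. □

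### 5.2. Cone Constraints and the Necessity of Property (R).

The Lagrange perturbation of $(CP)$ is $\Phi(x,z):=F(x)$ if $z\in G(x)+C$, and $\Phi(x,z):=\emptyset$ otherwise. It satisfies (5.1) when the epigraphs of $F$ and $G$ are closed and convex and (1.1) holds.

By a **regular linear problem** we mean $(CP)$ with $F(x)=\{fx\}$ and $G(x)=\{gx\}$, where $X,Z$ are separable Banach spaces, $f\in\mathcal L(X,Y)$, $g\in\mathcal L(X,Z)$, and $g(X)+C=Z$. The point $0$ is qi-efficient for it exactly when $gx\in-C$ implies $fx\notin-Q$. An operator $T$ is a multiplier at $0$ exactly when

$$fx-T(gx+c)\notin-Q\quad\text{for all }x\in X,\ c\in C.\tag{5.2}$$

We now state the main result.

**Theorem 5.6.** *Under (2.2), the following statements are equivalent:*

(a) *$K$ has property (R).*

(b) *For all $X$, $Z$ and $\Phi$ satisfying (4.1) and (5.1), there is a multiplier at every qi-efficient point with an admissible value.*

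(c) *Every regular linear problem for which $0$ is qi-efficient has a multiplier at $0$.*

*Proof.* Theorem 5.5 shows that (a) implies (b), and (c) is a special case of (b). Assume (c). Let $H\subseteq K^+$ be a weak\* closed convex cone containing a JN-sequence $(y_n^*)$. We construct a regular linear problem in which every multiplier leads to (3.1).

*Step 1: the objective.* We construct $U\in\mathcal L(\ell^2,Y)$ with dense range such that

$$\text{for every }w\in\ell^2\text{ there is }n\text{ with }\langle y_n^*,Uw\rangle\ge0.\tag{5.3}$$

Let $(v_i)$ be dense in $B_Y$ and put $U_0w:=\sum_i2^{-i}w_iv_i$. This operator is compact, so $\|U_0^*y_n^*\|\to0$. After passing to a subsequence, $\|U_0^*y_n^*\|\le8^{-n}$ and $(y_n^*)$ has a bounded biorthogonal sequence $(y_n)$. Choose indices $i(n)\le n$ and signs $\sigma(n)$ so that every pair in $\mathbb N\times\{-1,1\}$ occurs infinitely often. Define

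$$Uw:=U_0w+\sum_n4^{-n}\sigma(n)w_{i(n)}y_n .$$

For the unit vectors $e_i$ we have

$$\|2^iUe_i-v_i\|\le2^i\sum_{n\ge i}4^{-n}\|y_n\|\to0 .$$

Every tail of $(v_i)$ is dense in $B_Y$, so $U$ has dense range. If $w_i\ne0$, then $\langle y_n^*,Uw\rangle\ge4^{-n}|w_i|-8^{-n}\|w\|$ for infinitely many $n$. This proves (5.3), the case $w=0$ being trivial.

*Step 2: the constraint.* Put $P:=\{y:\langle h,y\rangle\ge0\text{ for all }h\in H\}$, so that $P^+=H$. Let $\Delta:=H\cap B_{Y^*}$, a weak\* compact set. Let $j$ map $y\in Y$ to the continuous function $h\mapsto\langle h,y\rangle$ on $\Delta$. Let $Z$ be the closure of $j(Y)$ in the supremum norm, and let $C$ be the cone of nonnegative functions in $Z$.

Then $Z$ is separable, $C$ is closed, convex and pointed, and $j^{-1}(C)=P$. Every element of $Z^*$ extends to a signed measure on $\Delta$, so $Z^*=C^+-C^+$. Hence

$$j^*(C^+)\subseteq H,\qquad j^*(Z^*)\subseteq H-H.\tag{5.4}$$

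We check that $C-j(Y)=Z$. Write $z\in Z$ as $\sum_kja_k$ with $\sum_k\|ja_k\|<\infty$. By (2.1), $\operatorname{dist}(a_k,P)\le\|ja_k\|$. So there are $b_k\in Y$ with $a_k+b_k\in P$ and $\sum_k\|b_k\|<\infty$. Then $z+j\big(\sum_kb_k\big)\in C$, as required.

*Step 3: the problem.* Put

$$X:=Y\times\ell^2,\qquad f(y,w):=y+Uw,\qquad g(y,w):=-jy .$$

By Step 2 this is a regular linear problem, and $(y,w)$ is feasible exactly when $y\in P$. If $y\in P$ and $y+Uw\in-Q$, then $\langle y_n^*,Uw\rangle<0$ for all $n$, contrary to (5.3). Hence $0$ is qi-efficient.

*Step 4: from a multiplier to (3.1).* Let $T$ be a multiplier at $0$ and put $V:=-T$. By (5.2), the set

$$\{y-Vjy+Uw+Vc:\ y\in B_Y,\ w\in B_{\ell^2},\ c\in C\cap B_Z\}$$

misses $-Q$, so it is not a neighbourhood of $0$. By Lemma 2.1(b), there are norm-one $v_k^*\in Y^*$ whose infima over this set tend to $0$. Varying $y$, $w$ and $c$ separately and using (2.1), we get

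$$\|v_k^*-j^*V^*v_k^*\|\to0,\qquad\|U^*v_k^*\|\to0,\qquad\operatorname{dist}(V^*v_k^*,C^+)\to0 .$$

Since $U$ has dense range, $(v_k^*)$ is weak\* null. Choose $c_k^*\in C^+$ with $\|c_k^*-V^*v_k^*\|\to0$. Then $\|j^*c_k^*-v_k^*\|\to0$. After discarding finitely many terms and multiplying $c_k^*$ by scalars that tend to $1$, we may assume $\|j^*c_k^*\|=1$.

By (5.4), $u_k^*:=j^*c_k^*$ is a JN-sequence in $H$. Moreover, $r_k^*:=c_k^*-V^*u_k^*$ tends to $0$ in norm. Pass to a subsequence such that $\sum_k\|r_k^*\|<\infty$ and $(u_k^*)$ has a bounded biorthogonal sequence $(u_k)$. Define

$$V_1z:=Vz+\sum_k\langle r_k^*,z\rangle u_k,\qquad S:=V_1j.\tag{5.5}$$

Then $V_1^*u_k^*=c_k^*$, so $S^*u_k^*=u_k^*$. By (5.4), $S^*(Y^*)\subseteq H-H$. This proves (a). □

**Corollary 5.7.** *If $K$ is not solid, there is a regular linear problem for which $0$ is qi-efficient but no compact operator is a multiplier at $0$.*

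*Proof.* By Proposition 2.2, the construction above applies to $H=K^+$. If $T$ were a compact multiplier, then the operator $S$ in (5.5) would be compact, contrary to Remark 3.2. □

**Remark 5.8.** The proof of [7, Theorem 5.7] gives a multiplier of rank at most one. So (1.2) fails for the problem in Corollary 5.7, although a multiplier exists whenever $K$ has (R).

Our theorem does not contain that of [7], which needs neither completeness nor closedness and has a quasi interior in place of the core in (1.1). Without (1.2), that weaker qualification is insufficient even for $Y=\mathbb R$. To see this, let $L$ be an injective compact self-adjoint operator on $\ell^2$, let $a\notin L(\ell^2)$, and minimize $\langle a,x\rangle$ subject to $Lx=0$. The range of $L$ is dense, but a multiplier would place $a$ in it.

As in [7], the dual variable ranges over all of $\mathcal L(Z,Y)$. We do not claim the sign condition $T(C)\subseteq-K$.

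## 6. Applications to classical Banach spaces

By Theorem 5.6, each result below on property (R) either establishes strong duality or yields a regular linear problem for which it fails. All cones are as in (2.2), and $p'$ is the exponent conjugate to $p$.

**Theorem 6.1.** *The cone $K$ has (R) in each of the following cases:*

(a) *$K$ is arbitrary, and $Y$ is a separable Hilbert space, $c_0$, $\ell^p$ with $1<p<\infty$, or $L^p[0,1]$ with $1<p\le2$;*

(b) *$1<p<\infty$, and $K$ is the cone of nonnegative functions in a separable space $L^p(\mu)$ with $\mu$ $\sigma$-finite, or in $W^{m,p}(\mathbb R^d)$ with $m\in\mathbb N$.*

*Proof.* We use Proposition 3.3. A disjointly supported norm-one sequence $(v_n^*)$ in $L^{p'}(\mu)$ is unconditionally complemented. Indeed, the functions $v_n:=|v_n^*|^{p'-1}\operatorname{sgn}v_n^*$ are disjoint and of norm one, and $\sum_n|\langle v_n^*,y\rangle|^p\le\|y\|_p^p$. The same is true of disjoint, finitely supported, norm-one sequences in $\ell^1=c_0^*$, with $v_n:=\operatorname{sgn}v_n^*$.

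(a) For $Y=c_0$ or $Y=\ell^p$, a JN-sequence tends to $0$ coordinatewise. So a subsequence is asymptotic in norm to a disjoint, finitely supported, norm-one sequence. This also covers Hilbert spaces, since $K$ is solid in finite dimensions.

Let $Y=L^p[0,1]$ with $1<p\le2$. By the theorem of M. I. Kadec and A. Pełczyński [14], every normalized weakly null sequence in $L^{p'}[0,1]$ has a subsequence $(u_n^*)$ that is equivalent to the unit vector basis of $\ell^2$ or $\ell^{p'}$ and spans a complemented subspace. By reflexivity, the projection has the form $y^*\mapsto\sum_n\langle y^*,u_n\rangle u_n^*$ with a bounded biorthogonal sequence $(u_n)$ in $Y$. This series converges unconditionally. Hence $\sum_n\langle u_n^*,y\rangle u_n$ is weakly unconditionally Cauchy, and so converges unconditionally in the reflexive space $Y$.

(b) Let $(y_n^*)$ be a nonnegative JN-sequence in $L^{p'}(\mu)$. Testing against a strictly positive function shows that a subsequence tends to $0$ almost everywhere. By dominated convergence, a further subsequence satisfies $\|y_n^*\wedge y_l^*\|\le2^{-n-l}$ for $n\ne l$. The functions

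$$\Big(y_n^*-\sum_{l\ne n}y_n^*\wedge y_l^*\Big)^+$$

are disjoint and lie within $2^{-n}$ of $y_n^*$. After normalizing them, Proposition 3.3 applies.

Finally, convolution with the positive Bessel kernel of order $m$ is an isomorphism of $L^p(\mathbb R^d)$ onto $W^{m,p}(\mathbb R^d)$ [21, Chapter V, §3]. The image of $L^p_+$ is contained in the cone of nonnegative Sobolev functions. That cone therefore has nonempty quasi interior and, by Remark 3.2, property (R). □

**Theorem 6.2.** *Let $Y$ be a separable space $L^1(\mu)$, for instance $\ell^1$ or $L^1[0,1]$. Then $K$ has (R) if and only if it is solid.*

*Proof.* We use two classical facts (see [1]). First, $Y$ is weakly sequentially complete, so weakly unconditionally Cauchy series in $Y$ converge unconditionally. Second, $Y$ has the Dunford–Pettis property, so the square of a weakly compact operator on $Y$ is compact.

Solid cones have (R). Suppose that $K$ has (R) and is not solid, so that $K^+$ contains JN-sequences.

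*Case 1: one of them is not weakly null.* Choose a weak\* basic subsequence $(y_n^*)$ and $\xi\in Y^{**}$ with $\langle\xi,y_n^*\rangle\ge1$ for all $n$. Let $H$ be the weak\* closed convex cone it generates, and take $S$ from (R). For $h\in H$, the sums $\sum_{n\le m}\langle h,y_n\rangle y_n^*$ are bounded by (2.4). Applying $\xi$ gives $\sum_n\langle h,y_n\rangle<\infty$.

Since $S^*(Y^*)\subseteq H-H$, we get $\sum_n|\langle y^*,Sy_n\rangle|<\infty$ for every $y^*$. So $\sum_nSy_n$ converges unconditionally. Applying (2.4) to the functionals $S^*y^*$ gives $Sy=\sum_n\langle y_n^*,y\rangle Sy_n$, and this series converges uniformly on $B_Y$. Thus $S$ is compact, contrary to Remark 3.2.

*Case 2: all of them are weakly null.* By normalization, every weak\* null sequence in $K^+$ is then weakly null. Take a weak\* basic JN-sequence $(y_n^*)$ in $K^+$, with $H$ and $S$ as before, and let $E$ be its norm closed span. For $h\in H$, the remainders $h-\sum_{n\le m}\langle h,y_n\rangle y_n^*$ belong to $H$ and are weak\* null, by (2.4). They are therefore weakly null, so $h\in E$.

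Hence $S^*(Y^*)$ lies in the separable space $E$. By a diagonal argument, every bounded sequence in $Y$ has a subsequence whose image under $S$ is weakly Cauchy, and thus weakly convergent. So $S$ is weakly compact and $S^2$ is compact, again contrary to Remark 3.2. □

Property (R) can also fail for the natural order of a reflexive function space. The copy of $\ell^{s'}$ and the averaging argument in the next proof are standard tools from the theory of rearrangement invariant spaces (compare [4], [12], [17]).

**Theorem 6.3.** *Let $1<p<r<\infty$. The cone of nonnegative functions in $Y=L^p\cap L^r(0,\infty)$ does not have (R).*

*Proof.* We use the norm $\max\{\|y\|_p,\|y\|_r\}$ and replace $(0,\infty)$ by the isomorphic measure space $(0,\infty)\times\mathbb N$. The space $Y$ is reflexive, and the norm of $Y^*=L^{p'}+L^{r'}$ depends only on the distribution of the modulus.

Fix $s\in(p,r)$. Let $g_m$ equal $\kappa t^{-1/s'}$ on $(0,\infty)\times\{m\}$ and $0$ elsewhere. Since $r'<s'<p'$, we have $g_m\in Y^*$, and we choose $\kappa>0$ so that $\|g_m\|=1$. The set where $|\sum_ma_mg_m|>\lambda$ has measure $(\kappa/\lambda)^{s'}\sum_m|a_m|^{s'}$. Hence

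$$\Big\|\sum_ma_mg_m\Big\|=\|a\|_{s'}.$$

Let $E\cong\ell^{s'}$ be the closed span of $(g_m)$, and let $H\subset E$ be the cone of elements with nonnegative coefficients. By reflexivity $H$ is weak\* closed, and it contains the JN-sequence $(g_m)$.

Suppose that $S$ and $(u_k^*)$ satisfy (3.1). After passing to a subsequence, $\|u_k^*-b_k\|\to0$, where the $b_k\in E$ have norm one and have coefficients in pairwise disjoint finite sets $I_k\subset\mathbb N$. Choose norm-one $\varphi_k\in E^*=\ell^s$, supported in $I_k$, with $\varphi_k(b_k)=1$. Define $v_k\in Y=Y^{**}$ by $\langle y^*,v_k\rangle:=\varphi_k(S^*y^*)$.

As $\|S^*b_k-b_k\|\to0$, we may assume $\langle b_k,v_k\rangle\ge\frac12$ for all $k$. For finite $J\subset\mathbb N$ and signs $\theta_k$,

$$\Big\|\sum_{k\in J}\theta_kv_k\Big\|\le\|S\|\,\Big\|\sum_{k\in J}\theta_k\varphi_k\Big\|=\|S\|\,|J|^{1/s}.$$

Let $\chi_k$ be the indicator function of $(0,\infty)\times I_k$, and put $d_k:=\chi_kv_k$. Then

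$$\tfrac12|J|^{1/s}\le\Big\|\sum_{k\in J}d_k\Big\|\le\|S\|\,|J|^{1/s}.\tag{6.1}$$

The upper bound holds because $\sum_Jd_k$ is the average, over all signs, of the products $(\sum_J\theta_k\chi_k)(\sum_J\theta_kv_k)$. The lower bound follows by testing against $\sum_Jb_k$, whose norm is $|J|^{1/s'}$.

The $d_k$ are disjoint and $p<s$, so the upper bound forces $\|d_k\|_p\to0$. Take an infinite set of indices on which $\sum\|d_k\|_p^p\le1$. For its finite subsets $J$,

$$\Big\|\sum_{k\in J}d_k\Big\|\le\max\{1,\|S\|\,|J|^{1/r}\}.$$

Since $r>s$, this contradicts the lower bound in (6.1). □

**Corollary 6.4.** *Let $1\le p<\infty$ and $Y=L^p[0,1]$. The equivalent statements of Theorem 5.6 hold for the natural cone if and only if $p>1$. They hold for all cones satisfying (2.2) if and only if $1<p\le2$.*

*Proof.* In view of Theorems 6.1 and 6.2, it remains to find a cone without (R) when $p>2$. For such $p$, the space $L^p[0,1]$ is isomorphic to $L^2\cap L^p(0,\infty)$ (see [12] and [17, Section 2.f]). Transport the cone of Theorem 6.3 by an isomorphism. □

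We end with the constraint space $\ell^2(\mathbb R)$ of the application in [7]. The choice $X=Z=\ell^2(\mathbb R)$ satisfies (4.1), so Theorem 5.5 applies to it with every objective space of Theorem 6.1. Some restriction on $X$ is nevertheless needed.

**Example 6.5.** Let $Y:=\ell^2$ and $K:=\ell^2_+$, and put $q:=(4^{-n})_n$ and $k:=(2^{-n})_n$. Let $X:=\ell^1(\mathbb R)\times\ell^2(\mathbb R)$, $Z:=\ell^2(\mathbb R)$ and $C:=\ell^2_+(\mathbb R)$. Define

$$F(x,u):=\begin{cases}\big\{\|u\|\,k-\big(\sum_{t\in\mathbb R}x(t)\big)q\big\}&\text{if }x\ge0,\\ \emptyset&\text{otherwise,}\end{cases}\qquad G(x,u):=\{x-u\}.$$

Both epigraphs are closed and convex, $G(\operatorname{dom}F)=Z$, and $K$ has (R).

The feasible points are those with $0\le x\le u$. If the objective value at such a point lay in $-Q$, then $2^n\|u\|<\sum_tx(t)$ for all $n$. This forces $u=0$ and then $x=0$, which is impossible. So $(0,0)$ is qi-efficient.

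Now let $T\in\mathcal L(Z,Y)$. Each of the countably many coordinates of $T$ is represented by a countably supported element of $\ell^2(\mathbb R)$. Hence $Te_t=0$ for some unit vector $e_t$. Then $e_t\in G(e_t,0)$ and $F(e_t,0)-Te_t=\{-q\}$, so $T$ is not a multiplier. Thus the second line of (4.1) cannot be dropped from Theorem 5.5.
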